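# The Sample Cost of a Single Conclusion in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Answering $k$ adaptively chosen statistical queries to constant accuracy takes about $\sqrt k$ samples, whereas $O(\log k)$ suffice without adaptivity. The general lower bounds behind this gap use an attacker who holds secrets and who wins if any one answer is wrong. They do not cover an analysis that is a published program and is judged only by its final yes-or-no conclusion. Such a conclusion may be computed from the sample in any way at all, without answering a single query.

We show that one conclusion can nevertheless cost polynomially many samples. For every $n$ we construct a testing problem that is solved by $O(n^3\log^2 n)$ statistical queries of tolerance $1/3$, although $n$ samples are *exactly independent* of the correct conclusion. The queries come in $2n+1$ rounds, so taking a fresh holdout set for every round is optimal up to a logarithmic factor.

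For procedures that read at most $2^{\sqrt k}$ entries of the data, we prove a lower bound of $\Omega(\sqrt k)$ samples, which matches differential privacy up to logarithmic factors. Finally, if one-way functions exist, a polynomial lower bound holds against all efficient procedures even when the records are short and the analysis is deterministic and efficient.

## 1 Introduction

A data analysis usually proceeds in steps. The analyst estimates some quantities, uses the results to decide what to estimate next, and eventually reports a conclusion. If each estimate is close to its population value, a well-designed analysis reaches the right conclusion. The difficulty is that the estimates all come from one dataset, and later questions depend on that dataset through earlier answers.

Dwork, Feldman, Hardt, Pitassi, Reingold and Roth [DFH+15a, DFH+15b] studied this problem for *statistical queries*, which ask for the population mean of a bounded function. They showed that differential privacy allows a holdout set to be reused. With the analysis of [BNS+16], $\tilde O(\sqrt k)$ samples suffice for $k$ adaptive queries at constant accuracy. The paper [DFH+15b] closes by asking whether any method can give stronger guarantees than differential privacy. If every answer must be accurate and the analyst knows the distribution, the dependence on $k$ cannot be improved [HU14, SU15].

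That lower bound limits one way of using data: handing out accurate answers to a hostile party. It does not say that the data are insufficient for the conclusion. The question we address is the following.

> A public program asks $k$ statistical queries and outputs one bit. The bit is correct whenever the answers are accurate to within $1/3$. How many samples are needed to determine the bit, by any method?

There are reasons to hope that $\mathrm{polylog}(k)$ samples suffice. The program has no secrets, so one can rewind it and explore all its branches. Any one run can be checked on $O(\log k)$ fresh samples, and all accurate runs agree. A one-bit output has constant approximate max-information [DFH+15b], so it reveals almost nothing about the data. Moreover, any test can be made differentially private, with constant privacy parameter, at a constant-factor cost in samples by subsampling and aggregating [NRS07]. The privacy attacks behind the known lower bounds therefore have nothing to attack. To our knowledge, no superlogarithmic lower bound has been published for this question.

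### 1.1 Our Results

We call a procedure that guesses the conclusion from a sample a *tester*. It knows the analyst's program and the process that generates the population distribution.

#### 1.1.1 The Cost of a Conclusion

Our main result, Theorem 5, is a problem that an analyst solves with $O(n^3\log^2 n)$ queries of tolerance $1/3$, while $n$ samples have exactly the same distribution under the two possible conclusions. Thus $k$ queries can be worth $\tilde\Omega(k^{1/3})$ samples, exponentially more than without adaptivity. The theorem makes no assumption and places no restriction on the tester. The analyst uses $2n+1$ rounds, so $O(n\log n)$ samples suffice if a fresh holdout set is taken in each round. For this problem, no method of data reuse saves more than a logarithmic factor.

Theorem 9 gives the optimal exponent under a weak restriction. It exhibits a problem solved by $k$ queries for which every tester that reads at most $2^{\sqrt k}$ entries of its sample needs $\Omega(\sqrt k)$ samples. Among such testers, differential privacy is optimal up to logarithmic factors even when only the final bit matters. For tolerance $\tau$, both lower bounds grow by a factor $\Omega(1/\tau)$.

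These two results use exponentially long records. Theorem 13 removes this feature if one-way functions exist. There the records have polynomial length, the distribution is efficiently samplable, and the analyst is deterministic and efficient. Still, every efficient tester needs $k^{\Omega(1)}$ samples.

We do not determine the exponent for unrestricted testers. It lies between $1/3$ and $1/2$.

#### 1.1.2 Consequences

Statistical queries of tolerance $\tau$ are often treated as a stand-in for about $1/\tau^2$ samples (see [Kea98, FGR+17]). Our results show that this correspondence can fail by a factor polynomial in the number of queries, even for deciding between two composite hypotheses.

Any method that answers the analyst's queries accurately yields a tester. Hence our theorems also give lower bounds for query answering when the analyst has no private knowledge. Theorem 5 rules out polylogarithmic sample complexity in the Bayesian model of Elder [Eld16]. Theorem 13 gives an efficient balanced adversary in the sense of [NST23] without public-key cryptography.

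### 1.2 Hiding a Conclusion from the Sample

**Reflection:** Let $\theta$ have a Gaussian prior and let $x_1,\dots,x_m$ be drawn from $N(\theta,I)$. The posterior mean is $\lambda\bar x$ for some $\lambda<1$, and the residual $\theta-\lambda\bar x$ is symmetric given the sample. Any further data that depend on $\theta$ and a secret sign $b$ only through $b(\theta-\lambda\bar x)$ therefore hide $b$ perfectly. The analyst, however, can find a vector $t$ correlated with $\theta$. On the population, $\langle t,\theta-\lambda x\rangle$ has the positive mean $(1-\lambda)\langle t,\theta\rangle$, so she can orient the sign.

The obstacle is that independent records cannot refer to the sample mean $\bar x$. We get around it by recursion. Each record contains records of many smaller problems, each of which hides its own bit from $m-1$ samples. These inner records are erased with small probability. An inner bit matters only when all $m$ records survive, and we choose the erasures so that conditioning on this event produces exactly the needed dependence on $\bar x$.

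**Erasing overfitted records:** For Theorem 9, a record stops supplying information along any branch of the analysis on which it has become atypical. A fingerprinting identity then shows that, given the sample, every branch is exponentially unlikely to be an accurate one. The conclusion is written only at the ends of accurate branches.

**Keys from a dual basis:** For Theorem 13, records come in types, and each type has a key vector that is independent of the data of all other types. Nevertheless, any accurate answers to certain queries correlate with the key of a new type. This lets the analyst read that type's share of the secret from copies of the key that are too noisy for the tester to use.

### 1.3 Related Work

Hardt and Ullman [HU14] and Steinke and Ullman [SU15] proved the first general lower bounds for adaptive queries. Lyu and Talwar [LT25] obtained stronger bounds on bounded domains and an attack with fewer rounds. Gribelyuk et al. [GLL+26] recently showed that $\tilde O(\sqrt k/\tau+1/\tau^2)$ samples suffice for $k$ queries of tolerance $\tau$, which nearly matches [SU15]. In these lower bounds the analyst knows the distribution, and the goal is to answer every query.

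Two papers remove the analyst's knowledge of the distribution and are the closest to ours. Elder [Eld16] gives both parties a common prior and defeats mechanisms based on the posterior mean with $\tilde O(n^4)$ queries. Nissim, Stemmer and Tsfadia [NST23] defeat all efficient mechanisms with $\Theta(n^2)$ queries under public-key assumptions. They also show that attacks with the structure of earlier ones imply key agreement. Their analyst uses secret coins, so their bound does not apply to a tester that runs her program itself. Their query count and record length are much smaller than those of Theorem 13.

We use several known ideas. The correlation identities come from fingerprinting codes [Tar03, BUV14, DSS+15], with a Beta prior as in [SU17]. Discarding records whose score has drifted follows the interactive codes of [SU15]. Elder's examples also use posteriors split between two alternatives, and linear structure that one more sample resolves. Storing independent secrets for exponentially many cases is familiar from broadcast encryption [FN93]. We believe the reflection recursion and the use of dual keys are new.

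## 2 Preliminaries and Basic Techniques

We write $\mathcal P[\phi]=\mathbb E_{x\sim\mathcal P}[\phi(x)]$, and $\Phi$ denotes the standard normal distribution function.

### 2.1 Analysts and Testers

**Definition 1.** A *testing problem* is a joint distribution of a uniform bit $b\in\{\pm1\}$ and a distribution $\mathcal P$ on a finite set $\mathcal X$ of *records*.

An *analyst* is a possibly randomized algorithm that is not given $b$ or $\mathcal P$. She asks queries $\phi:\mathcal X\to\{0,1\}$ and outputs a bit. An answer $a$ is *valid* for tolerance $\tau$ if $|a-\mathcal P[\phi]|\le\tau$. She *solves* the problem with tolerance $\tau$ and error $\beta$ if, for every way of answering,
$$\Pr[\text{all answers are valid and the output is not } b]\le\beta .$$
The answers may depend on $b$, on $\mathcal P$ and on everything the analyst has done so far, but not on coins she has yet to toss.

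A *tester* with $n$ samples receives $S\sim\mathcal P^n$ and outputs a bit. Its *advantage* is $\Pr[\text{output}=b]-1/2$.

Unless stated otherwise, $\tau=1/3$. Our analysts use only whether an answer exceeds $1/2$ (*yes*) or not (*no*). For valid answers,
$$\text{yes}\ \Rightarrow\ \mathcal P[\phi]>1/6,\qquad\qquad \text{no}\ \Rightarrow\ \mathcal P[\phi]\le 5/6. \tag{1}$$

### 2.2 Testing via Query Answering

A *mechanism* is a way of answering that sees only the sample and the queries. Running the analyst against a mechanism gives the following.

**Lemma 2.** *Suppose an analyst solves a problem with error $\beta$, and a mechanism with $n$ samples gives her only valid answers with probability $p$. Then there is a tester with $n$ samples and advantage at least $p-\beta-1/2$.*

This yields two upper bounds for $k$ queries. If the queries come in $r$ rounds, a fresh sample of size $O(\log k)$ per round suffices by Hoeffding's inequality, for a total of $O(r\log k)$. For any number of rounds, $\tilde O(\sqrt k)$ samples suffice by adding noise to empirical means [BNS+16]. Both testers touch the sample only to evaluate the queries.

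Lower bounds extend to smaller tolerance by dilution.

**Lemma 3.** *Suppose a problem is solved with tolerance $1/3$, and testers with $n$ samples have advantage at most $\epsilon$. For every $\tau\le1/3$ there is a problem solved with tolerance $\tau$, and the same numbers of queries and rounds and the same error, on which testers with $n/(30\tau)$ samples have advantage at most $\epsilon+0.1$.*

*Proof.* Draw a record from $\mathcal P$ with probability $3\tau$, and otherwise output a blank record on which all queries vanish. The analyst divides the answers by $3\tau$. By Markov's inequality, $n/(30\tau)$ new samples can be generated from $n$ old ones except with probability $0.1$. ∎

This reduction reads no additional entries, so it also applies to the restricted testers of Section 4.

### 2.3 Gaussian and Beta Variables

We use three known facts. The first two are standard, and the third is due to Marchal and Arbel [MA17].

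**Lemma 4.**

1. *If $f$ is $L$-Lipschitz and $g$ is a standard Gaussian vector, then $\Pr[f(g)\le\mathbb Ef(g)-u]\le e^{-u^2/(2L^2)}$ for $u>0$.*
2. *Let $\theta\sim N(0,\sigma^2)$, and given $\theta$ let $x_1,\dots,x_m$ be independent $N(\theta,s^2)$ variables. The posterior of $\theta$ is normal with mean $\bar x/(1+s^2/(m\sigma^2))$, and its variance does not depend on the data.*
3. *If $\theta\sim\mathrm{Beta}(\alpha,\alpha')$ with $\alpha,\alpha'>0$, then $\mathbb E e^{u(\theta-\mathbb E\theta)}\le\exp\big(u^2/(8(\alpha+\alpha'+1))\big)$ for all real $u$.*

## 3 A Conclusion That Is Independent of the Sample

**Theorem 5.** *For every $n\ge3$ there is a testing problem with the following properties.*

1. *An analyst solves it with tolerance $1/3$ and error $5/n$, using $O(n^3\log^2n)$ queries in $2n+1$ rounds.*
2. *A sample of size $n$ is independent of $b$. In particular, every tester with $n$ samples has advantage $0$.*

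### 3.1 The Construction

Let $d=\lceil 11000\,n\ln n\rceil^2$. Define
$$\Gamma=\{0,\sqrt d,2\sqrt d,\dots,10d\},\qquad \Omega=\{\pm1\}^d\times\Gamma\times[dn^4],\qquad \kappa(u)=\exp\Big(-\frac{u^2}{200nd}\Big),$$
and, for $1\le m\le n$,
$$\lambda_m=\frac{100m}{100m+1},\qquad \gamma_m=1+\frac{400\,n\ln n}{m}.$$
We call the elements $\omega=(t,\ell,\rho)$ of $\Omega$ *columns*.

We define by recursion a random *instance of level $m$ with bit $b$*. An instance determines a distribution on records. At level $0$, the only record is $b$ itself. For $m\ge1$ the definition is as follows.

> **Instance of level $m$ with bit $b$**
>
> 1. Draw $\theta\sim N(0,100I_d)$.
> 2. Independently for each column $\omega=(t,\ell,\rho)$:
>    - draw $Z_\omega\sim N(0,d/(4\ln n))$;
>    - set $b_\omega=b\cdot\mathrm{sgn}\big(\langle t,\theta\rangle-\lambda_m(\ell+\gamma_mZ_\omega)\big)$;
>    - draw an instance $I_\omega$ of level $m-1$ with bit $b_\omega$.
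>
> **A record of this instance** is $(x,(y_\omega)_{\omega\in\Omega})$, generated as follows.
>
> 1. Draw $x\sim N(\theta,I_d)$.
> 2. Independently for each $\omega=(t,\ell,\rho)$: with probability $\kappa(\langle t,x\rangle-\ell-Z_\omega)$, let $y_\omega$ be a fresh record of $I_\omega$. Otherwise let $y_\omega=\bot$.

The distribution $\mathcal P$ is that of the records of an instance of level $n$ with bit $b$. We pass to a finite domain at the end.

### 3.2 What the Sample Reveals

**Lemma 6.** *Draw an instance of level $m$ with bit $b$, and then $m$ independent records of it. The joint law of these records does not depend on $b$.*

*Proof.* We use induction on $m$. The case $m=0$ is trivial. Let the records be $(x_i,(y_{i,\omega})_\omega)$ for $i\in[m]$. Condition on $\theta$ and $x_1,\dots,x_m$. The vectors $C_\omega=(y_{1,\omega},\dots,y_{m,\omega})$ are then independent, so it suffices to describe the law of each.

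Fix $\omega=(t,\ell,\rho)$. Let $J=\{i:y_{i,\omega}\ne\bot\}$ and $\delta_i=\langle t,x_i\rangle-\ell$. For $A\subseteq[m]$,
$$\Pr[J=A]=\mathbb E_{Z_\omega}\Big[\prod_{i\in A}\kappa(\delta_i-Z_\omega)\prod_{i\notin A}\big(1-\kappa(\delta_i-Z_\omega)\big)\Big],$$
which involves neither $\theta$ nor $b$. Given $J$ and $Z_\omega$, the entries in $J$ are $|J|$ independent records of a fresh instance of level $m-1$ with bit $b_\omega$.

If $J\ne[m]$, there are at most $m-1$ such records. By induction their law does not depend on $b_\omega$, so it involves neither $\theta$ nor $b$.

If $J=[m]$, their law is a mixture of two fixed laws, with weights determined by $\mathbb E[b_\omega\mid J=[m]]$. Conditioning on $J=[m]$ multiplies the density of $Z_\omega$ by $\prod_i\kappa(\delta_i-Z_\omega)$, up to normalization. This is the likelihood of $m$ Gaussian observations $\delta_i$ of variance $100nd$. By Lemma 4(2), $Z_\omega$ is now normal with mean $\bar\delta/\gamma_m$. Hence $\ell+\gamma_mZ_\omega$ is normal with mean $\ell+\bar\delta=\langle t,\bar x\rangle$. For a constant $\sigma>0$ that depends only on $m$ and $n$, we obtain
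$$\mathbb E[b_\omega\mid J=[m]]=b\Big(2\Phi\big(\langle t,\theta-\lambda_m\bar x\rangle/\sigma\big)-1\Big)=2\Phi\big(\langle t,\,b(\theta-\lambda_m\bar x)\rangle/\sigma\big)-1 .$$
The last step uses that $2\Phi-1$ is odd.

Thus, given $x_1,\dots,x_m$, the joint law of all the $C_\omega$ depends on $(b,\theta)$ only through the vector $b(\theta-\lambda_m\bar x)$. The law of $(\theta,x_1,\dots,x_m)$ does not depend on $b$. By Lemma 4(2), $\theta-\lambda_m\bar x$ is a centered Gaussian vector given $x_1,\dots,x_m$, so multiplying it by $b$ does not change its conditional law. ∎

### 3.3 What the Queries Reveal

The analyst descends from level $n$ to level $0$, choosing one column at each level. The columns chosen so far lead to a *current instance*. A record is *alive* if following these columns inside it never meets $\bot$. In that case they lead to a *current record*. Conditioned on being alive, the current record is distributed as a record of the current instance. Below, $x$ denotes its first component, and every query is $0$ on records that are not alive.

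> **Algorithm Descend**
>
> For $m=n,\dots,1$:
>
> 1. For each $j\in[d]$, ask whether $x_j>0$. Set $t_j=+1$ for yes and $t_j=-1$ for no.
> 2. For each $\ell'\in\Gamma$, ask whether $\langle t,x\rangle>\ell'$. Let $\ell$ be the largest $\ell'$ with answer yes, or $0$ if there is none.
> 3. Draw $\rho$ uniformly and move to the column $(t,\ell,\rho)$.
>
> Ask whether the current record equals $+1$. Output $+1$ for yes and $-1$ for no.

Call every instance of level $0$ *good*. At a higher level, call a column $\omega$ *safe* if $|Z_\omega|\le\sqrt d$ and $I_\omega$ is good. Call the instance *good* if $7d\le\|\theta\|_1\le9d$ and, for every $(t,\ell)$, the column $(t,\ell,\rho)$ is safe for at least a $1-4/n^2$ fraction of the values $\rho$.

**Lemma 7.** *At every level and for either bit, the instance is good with probability at least $1-1/n^2$.*

*Proof.* The norm $\|\theta\|_1$ has mean $10\sqrt{2/\pi}\,d\in[7.97d,7.98d]$ and is a $10\sqrt d$-Lipschitz function of a standard Gaussian vector. By Lemma 4(1), the condition on it fails with probability at most $2e^{-d/250}$.

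Given $\theta$, the columns are independent. We have $\Pr[|Z_\omega|>\sqrt d]\le2/n^2$, so by induction each column is unsafe with probability at most $3/n^2$. By Hoeffding's inequality and a union bound over $(t,\ell)$, the second condition fails with probability at most $2^d|\Gamma|e^{-2d}$. Both bounds are below $1/(2n^2)$. ∎

**Lemma 8.** *Suppose that at the start of an iteration the current instance is good, and a record is alive with probability $p\ge0.9$. Suppose the answers in this iteration are valid and the chosen column is safe. Then the new current instance has the same bit as the old one, and a record is alive afterwards with probability at least $p(1-1/(10n))$.*

*Proof.* Every query in the iteration has mean $p\,\Phi(u)$ for some $u$. Since $\Phi(-1)<1/6$ and $0.9\,\Phi(1.5)>5/6$, (1) gives
$$\text{yes}\Rightarrow u>-1,\qquad \text{no}\Rightarrow u<1.5. \tag{2}$$

In step 1, $u=\theta_j$. So $t_j$ has the wrong sign only if $|\theta_j|<1.5$, and in all cases $t_j\theta_j\ge|\theta_j|-3$. Therefore $c=\langle t,\theta\rangle$ lies in $[4d,9d]$.

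In step 2, $u=(c-\ell')/\sqrt d$. By (2), the answer is yes at $\ell'=0$ and no at $\ell'=10d$. The answer is thus yes at $\ell$ and no at $\ell+\sqrt d$, and (2) gives $|\ell-c|\le3\sqrt d$.

Let $\omega$ be the chosen column, so that $|Z_\omega|\le\sqrt d$. Since $3+\gamma_m\le404\,n\ln n/m$,
$$c-\lambda_m(\ell+\gamma_mZ_\omega)\ \ge\ (1-\lambda_m)c-(3+\gamma_m)\sqrt d\ \ge\ \frac{\sqrt d}{m}\Big(\frac{4\sqrt d}{101}-404\,n\ln n\Big)>0 .$$
So the bit is unchanged.

Finally, $\langle t,x\rangle-\ell-Z_\omega$ has variance $d$, and its mean is at most $4\sqrt d$ in absolute value. Since $\kappa(u)\ge1-u^2/(200nd)$, an alive record stays alive with probability at least $1-17/(200n)$. ∎

*Proof of Theorem 5.* The top instance is good except with probability $1/n^2$. Each $\rho$ is drawn after $(t,\ell)$ is fixed. So from a good instance the analyst moves to an unsafe column with probability at most $4/n^2$, whatever the answers are. Except with probability $5/n$, therefore, all instances visited are good and all columns chosen are safe.

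If in addition all answers are valid, Lemma 8 applies at every level, because $(1-1/(10n))^n\ge0.9$. The instance reached at level $0$ then has bit $b$. The last query has mean at least $0.9$ if $b=+1$ and mean $0$ otherwise, so the output is $b$.

There are $n(d+|\Gamma|)+1=O(n^3\log^2n)$ queries in $2n+1$ rounds. The second claim is Lemma 6 with $m=n$.

Only finitely many queries can ever be asked. Replace each record by the list of their values. This makes the domain finite, does not affect the analyst, and preserves the independence of the sample and $b$. ∎

After this replacement, each query simply asks for the frequency of one binary attribute.

## 4 Optimality of Differential Privacy

In this section records are tables, and we count the entries that a tester reads. Its computation remains unrestricted.

**Theorem 9.** *There is a constant $c>0$ such that for all sufficiently large $k$ there is a testing problem with the following properties.*

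1. *A deterministic analyst solves it with tolerance $1/3$ and error $0$. She asks at most $k$ queries, each of which reads at most $k$ entries of a record.*
2. *Every tester that has at most $c\sqrt k$ samples and reads at most $2^{\sqrt k}$ entries has advantage at most $2^{-\sqrt k}$.*

By Section 2.2, $\tilde O(\sqrt k)$ samples and $\mathrm{poly}(k)$ entries suffice for this problem. For tolerance $\tau$, Lemma 3 gives the lower bound $\Omega(\sqrt k/\tau)$. When $k\ge1/\tau^2$, this matches the sample size in [GLL+26] up to logarithmic factors.

### 4.1 The Construction

Call $\theta\in[0,1]$ *extreme* if $\theta\le0.05$ or $\theta\ge0.95$. Fix $a\in(0,1/2]$ so small that a $\mathrm{Beta}(a,a)$ variable is extreme with probability at least $1-2^{-16}$. Let $K=\lfloor(k-1)/2\rfloor$ and $D=2\sqrt K$.

Consider the tree whose nodes are the sequences $v=((t_1,u_1),\dots,(t_i,u_i))$ of at most $K$ pairs of signs. Write $v_j$ for the prefix of length $j$. Each node has an independent parameter $\theta_v\sim\mathrm{Beta}(a,a)$.

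A record consists of two tables. To generate the *data table*, draw independent bits $x_v$ with means $\theta_v$, and put
$$s(v)=\sum_{j\le i}t_jx_{v_{j-1}},\qquad \mu(v)=\sum_{j\le i}t_j\theta_{v_{j-1}},\qquad \ell(v)=\sum_{j\le i}u_j .$$
Here $s$ is the score of the record, $\mu$ is its expectation, and $\ell$ will be the analyst's estimate of $\mu$. The record is *alive at $v$* if $|s(v_j)-\ell(v_j)|\le2D+1$ for all $j\le i$. The data table shows $x_v$ if the record is alive at $v$, and shows $\bot$ otherwise.

> **Algorithm Track**
>
> Start at the root. While the current node $v$ is not a leaf:
>
> 1. Ask whether the record is alive at $v$ and $x_v=1$. Set $t=+1$ for yes and $t=-1$ for no.
> 2. Ask whether the record is alive at $v$ and $s(v)+tx_v>\ell(v)$. Set $u=\pm1$ in the same way.
> 3. Append $(t,u)$ to $v$.

A leaf is *valid* if the yes/no answers leading to it all satisfy (1). This depends only on the parameters $\theta$. The *label table* is the same in every record. It has one entry for each leaf, equal to $b$ if the leaf is valid and to $0$ otherwise.

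The analyst runs Track and then asks whether the label of her leaf is $+1$. Valid answers lead to a valid leaf, so she always outputs $b$. This proves the first part of the theorem.

### 4.2 Valid Leaves Are Hard to Find

Call $\theta$ *regular* if, for every leaf $w$, at least $3K/4$ of the parameters $\theta_{w_0},\dots,\theta_{w_{K-1}}$ are extreme. By a union bound, this fails with probability at most $4^K\cdot2^K\cdot2^{-16K/4}=2^{-K}$.

**Lemma 10.** *If $\theta$ is regular and the leaf $w=((t_i,u_i))_{i\le K}$ is valid, then $|\ell(w_i)-\mu(w_i)|\le D+1$ for all $i$, and*
$$\sum_{i=1}^K t_i(2\theta_{w_{i-1}}-1)\ge0.45K .$$

*Proof.* Call a record *typical* if $|s(w_i)-\mu(w_i)|\le D$ for all $i$, where $s$ is computed from the bits before erasure. By Kolmogorov's maximal inequality, a record is typical with probability at least $1-(K/4)/D^2=15/16$.

We prove the first claim by induction on $i$. It is trivial for $i=0$. If it holds up to $i-1$, then every typical record is alive at $w_{i-1}$. Also, $\Delta=\mu(w_i)-\ell(w_{i-1})$ satisfies $|\Delta|\le D+2$. If $\Delta>D$, the second query at $w_{i-1}$ has mean at least $15/16$, so $u_i=+1$. If $\Delta<-D$, it has mean at most $1/16$, so $u_i=-1$. In these two cases, and also when $|\Delta|\le D$, we get $|\Delta-u_i|\le D+1$.

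Being alive at a node is independent of the bit at that node. So the first query at $w_{i-1}$ has mean $p\,\theta_{w_{i-1}}$ with $p\ge15/16$. If the parameter is extreme, (1) forces $t_i(2\theta_{w_{i-1}}-1)\ge0.9$. Otherwise this term is at least $-0.9$. Regularity gives the second claim. ∎

**Lemma 11.** *Let $1\le n\le a\sqrt K/36$, and condition on the data tables of $n$ independent records. For every leaf $w$, the probability that $\theta$ is regular and $w$ is valid is at most $\exp(-a^2K/(25n))$.*

*Proof.* Let $n_v$ be the number of records alive at $v$, and let $h_v$ be the number of these with $x_v=1$. Whether an entry is shown is determined by the entries shown at its ancestors. The likelihood of the tables is therefore $\prod_v\theta_v^{h_v}(1-\theta_v)^{n_v-h_v}$. Given the tables, the $\theta_v$ are independent with laws $\mathrm{Beta}(h_v+a,\,n_v-h_v+a)$.

Consider
$$Y=\sum_{i=1}^K t_i\Big((n_{w_{i-1}}+2a)\,\theta_{w_{i-1}}-(h_{w_{i-1}}+a)\Big).$$
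Given the tables, its terms are independent and centered. By Lemma 4(3), $\mathbb Ee^{\xi Y}\le e^{\xi^2K(n+1)/8}\le e^{\xi^2Kn/4}$ for all $\xi$. Hence
$$\Pr[Y\ge aK/5]\le\exp(-a^2K/(25n)).$$

It remains to show that $Y\ge aK/5$ when $\theta$ is regular and $w$ is valid. For a record $z$, let $s_z$ be its score, and let $i(z)$ be the largest $i\le K$ such that $z$ is alive at $w_{i-1}$. Regrouping the sum by records gives
$$Y=a\sum_{i=1}^Kt_i(2\theta_{w_{i-1}}-1)-\sum_{z=1}^n\big(s_z(w_{i(z)})-\mu(w_{i(z)})\big).$$
At the node $w_{i(z)-1}$ we have $|s_z-\ell|\le2D+1$, and $|\ell-\mu|\le D+1$ by Lemma 10. One more step changes $s_z-\mu$ by at most $1$. Each term of the last sum is thus at most $3D+3\le9\sqrt K$. By Lemma 10,
$$Y\ge0.45aK-9n\sqrt K\ge aK/5 . \qquad ∎$$

*Proof of Theorem 9.* Take $c=a^2/300$ and $1\le n\le c\sqrt k$. Since $K\ge k/3$, Lemma 11 applies, and its bound is at most $e^{-4\sqrt k}$.

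Give the tester the data tables for free, and run it with all labels replaced by $0$. In this run its output is independent of $b$. The leaves whose labels it reads are determined by the data tables and its coins. The real run is identical unless one of these leaves is valid. The advantage is therefore at most
$$2^{-K}+2^{\sqrt k}e^{-4\sqrt k}\le2^{-\sqrt k}. \qquad ∎$$

**Remark 12.** Without the label table, Lemma 11 also applies to mechanisms of unlimited power. With $c\sqrt k$ samples, such a mechanism answers all the queries of Track validly with probability at most $2^{-\sqrt k}$, although it knows the prior and the analyst.

## 5 Short Records and an Efficient Analyst

**Theorem 13.** *Assume that there are one-way functions secure against polynomial-size circuits. Then there is a family of testing problems, indexed by $n$, with the following properties.*

1. *Records have $\mathrm{poly}(n)$ bits. A description of $\mathcal P$, and records drawn from it, can be generated in time $\mathrm{poly}(n)$.*
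2. *A deterministic polynomial-time analyst, whose queries are circuits, solves the problem with tolerance $1/3$ and error $2^{-\Omega(n)}$.*
3. *Every polynomial-size tester with $n$ samples has advantage at most $1/n$ for all sufficiently large $n$.*

We use two standard tools. The assumption gives a generator $\mathsf G$ that stretches a random $n$-bit seed to any desired polynomial length, with output that polynomial-size circuits distinguish from uniform with only negligible advantage [HILL99]. Shamir's scheme [Sha79] splits a bit into $N>n$ shares of $O(\log N)$ bits each. Any $n$ shares are independent of the bit, and any $n+1$ determine it efficiently.

### 5.1 The Construction

Let
$$N=20n,\qquad L=N^3,\qquad d=N^{42},\qquad \delta=40N^7/\sqrt d .$$
We have not optimized these exponents. There are $N$ *types* of record, and *stages* $r=0,\dots,n$.

Split $b$ into shares $\sigma_1,\dots,\sigma_N$. For each type $u$ and stage $r$, draw a seed $s_u^r$. The *message* of $u$ at stage $r$ is the bit string
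$$M_u^r=(1,\sigma_u,s_u^{r+1},\dots,s_u^n),$$
padded to length $N^2$.

Each stage $r$ has $2N$ independent *blocks*. A block is generated from three independent matrices:

- an $N\times(r+1)$ matrix $G$ with independent entries uniform in $\{1,\dots,2N^2\}$;
- an $(r+1)\times d$ matrix $W$ with independent $N(0,L^2)$ entries;
- an $N\times d$ matrix $\Xi$ with independent $N(0,1)$ entries.

Put $X=GW+\Xi$. Given $G$, the columns of $X$ are independent Gaussian vectors with covariance $\Sigma=L^2GG^{\top}+I$. Let $x_u$ be row $u$ of $X$, and define the *key* $v_u$ to be row $u$ of $\Sigma^{-1}X$. In each coordinate,
$$\mathrm{Cov}(v_u,x_z)=\mathbf 1[u=z],\qquad \mathrm{Var}(v_u)=(\Sigma^{-1})_{uu}\le1. \tag{3}$$
The *ciphertext* $C_u^r$ is the XOR of $\mathsf G(s_u^r)$ with the rows $x_u$ of all the blocks of stage $r$.

All of this is fixed as part of $\mathcal P$. A record contains:

- a uniformly random type $z$, and the row $x_z$ of every block;
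- all the matrices $G$ and all the ciphertexts;
- for every stage $r$, block of that stage, type $u$ and position $i\le N^2$, a *probe*
$$\pi_{u,i}=\delta\,M_u^r(i)\,v_u+g,$$
where $g\sim N(0,I_d)$ is drawn afresh for each probe in each record.

Real entries of records, including the encrypted rows, are rounded to multiples of $2^{-n}$ and clipped to $[-2^n,2^n]$. The resulting distributions can be sampled in polynomial time up to exponentially small statistical error. Clipping matters with exponentially small probability, and we ignore these errors. The bounds below leave room for rounding when $n$ is large.

### 5.2 Recovering the Shares

Write $G_A$ and $X_A$ for the rows indexed by a set $A$. For a set $R$ of $r$ types, a block of stage $r$ *suits* $R$ if, for every $z\notin R$, the square matrix $G_{R\cup\{z\}}$ has an inverse of Frobenius norm at most $N$. This can be checked in polynomial time. We prove the next lemma in Appendix A.

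**Lemma 14.** *With probability at least $1-2^{-N}$, every set $R$ of at most $n$ types is suited by some block of stage $|R|$.*

At the start of stage $r$, the analyst holds a set $R$ of $r$ types, and for each of them a message from an earlier stage. She therefore knows $s_u^r$ for all $u\in R$. A query that contains these seeds can decrypt $X_R$ from any record.

The queries of the stage use the first block that suits $R$. Let $e$ be a unit vector with $G_Re=0$, with its sign fixed by any convention. On a record of type $z\notin R$, a query can compute the signs of the coordinates of
$$\theta^z=e^{\top}G_{R\cup\{z\}}^{-1}X_{R\cup\{z\}}\in\mathbb R^d .$$
It does so by rational arithmetic, using a positive multiple of $e$.

> **Algorithm Collect**
>
> Start with $R=\emptyset$. For $r=0,\dots,n$:
>
> 1. For each $j\in[d]$, ask whether $z\notin R$ and $\theta^z_j>0$. Set $t_j=+1$ for yes and $t_j=-1$ for no.
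> 2. For each $u\notin R$, ask whether $|\langle t,\pi_{u,1}\rangle|>8\sqrt d$. Choose the first $u$ with answer yes.
> 3. For each $i$, ask whether $|\langle t,\pi_{u,i}\rangle|>3\sqrt d$. Take the answers as the bits of $M_u^r$, and add $u$ to $R$.
>
> Reconstruct $b$ from the $n+1$ shares. If any step cannot be carried out, output $+1$.

**Lemma 15.** *With probability $1-2^{-\Omega(n)}$ over $\mathcal P$, the following holds for every set $R$ of at most $n$ types. If the seeds are correct and the answers in step 1 are valid, then some $u\notin R$ satisfies $|\langle t,v_u\rangle|\ge d/(4N^7)$.*

*Proof.* Condition on matrices $G$ that satisfy Lemma 14, and fix $R$. Let $\theta=e^{\top}W$, whose coordinates are independent $N(0,L^2)$ variables. Let $\xi^j$ be column $j$ of $\Xi$. For $z\notin R$,
$$\theta^z-\theta=e^{\top}G_{R\cup\{z\}}^{-1}\Xi_{R\cup\{z\}} . \tag{4}$$
Allowing for rounding, $|\theta_j^z-\theta_j|\le N\|\xi^j\|+1$. The types outside $R$ have total probability at least $0.95$. By (1), $t_j$ is the sign of $\theta_j$ whenever $|\theta_j|>N\|\xi^j\|+1$. In all cases, then,
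$$t_j\theta_j\ge|\theta_j|-2N\|\xi^j\|-2 .$$

Let $h=Ge$. Then $h_u=0$ for $u\in R$, and $|h_u|\le2N^3$ for all $u$. The formula for Gaussian conditional means gives
$$\hat\theta:=\mathbb E[\theta\mid X]=L^2h^{\top}\Sigma^{-1}X=L^2\sum_{u\notin R}h_uv_u . \tag{5}$$
The conditional mean minimizes mean squared error, so (4) shows that $\theta_j-\hat\theta_j$ has variance at most $N^2$. For all valid answers,
$$\langle t,\hat\theta\rangle\ \ge\ F:=\sum_{j=1}^d\big(|\theta_j|-2N\|\xi^j\|-2-|\theta_j-\hat\theta_j|\big).$$

The variable $F$ does not depend on the answers. Its mean is at least $d(0.79L-2N^{3/2}-2-N)\ge0.7Ld$. As a function of the standard Gaussian variables $(W/L,\Xi)$, it is Lipschitz with constant $(L+3N)\sqrt d\le2L\sqrt d$. By Lemma 4(1), $F\ge Ld/2$ except with probability $e^{-d/200}$. Take a union bound over the at most $2^N$ sets $R$.

When $F\ge Ld/2$, (5) gives a type $u\notin R$ with
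$$|\langle t,v_u\rangle|\ge\frac{Ld/2}{L^2\cdot N\cdot2N^3}=\frac d{4N^7}. \qquad ∎$$

We can now prove the second part of Theorem 13. Put $\eta_u=\delta\langle t,v_u\rangle/\sqrt d$. The noise in a probe is fresh in every record, so for every $t$, however it was chosen, $\langle t,\pi_{u,i}\rangle/\sqrt d$ has law $N(M_u^r(i)\,\eta_u,1)$ under $\mathcal P$.

By Lemma 15, some $u\notin R$ has $|\eta_u|\ge10$. Its query in step 2 has mean above $0.9$, so the answer is yes. Conversely, if $|\eta_u|<6$, that query has mean below $0.1$ and the answer is no. The chosen type therefore has $|\eta_u|\ge6$. Each query in step 3 then has mean above $0.9$ if the message bit is $1$, and below $0.1$ if it is $0$. So the message is read correctly. By induction on the stage, the analyst obtains $n+1$ correct shares.

### 5.3 Hiding the Shares

**Lemma 16.** *Every polynomial-size tester with $n$ samples has advantage $O(n^{-3/2})$.*

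*Proof.* Condition on the types of the $n$ records, and let $A$ be the set of these types. For $r=0,\dots,n$ in turn, we change the experiment in two steps.

(i) For all $u\notin A$, replace $C_u^r$ by a uniformly random string.

(ii) For all $u\notin A$, replace $M_u^r$ by the all-zero string.

The seed $s_u^r$ occurs in messages only at stages before $r$. For $u\notin A$, those messages have already been replaced when we reach step (i). The seed is then used only through $\mathsf G(s_u^r)$. Since the rest of the experiment can be sampled efficiently, step (i) changes the advantage by a negligible amount.

Step (ii) is statistical, and we analyze it before rounding, which can only decrease statistical distance. After step (i), the Gaussian matrices of stage $r$ affect the sample only through the rows $X_A$ and the probes. Condition on these rows, on $b$, on all the matrices $G$, seeds and shares, and on the other stages.

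Fix a block and a coordinate $j\in[d]$. Collect the $j$-th coordinates of all probes of this block in all $n$ records. This is a Gaussian vector of dimension at most $N^4$, and the vectors for different blocks and coordinates are independent. By (3), $\mathbb E[v_u\mid X_A]=0$ for $u\notin A$. So step (ii) does not change the mean of the vector.

Both before and after the step, its covariance has the form $I+\delta^2B$. Here $B$ is positive semidefinite, and by (3) its diagonal entries are at most $1$. If $\beta_i$ are the eigenvalues of $B$, the KL divergence from the Gaussian with the same mean and covariance $I$ is
$$\frac12\sum_i\big(\delta^2\beta_i-\ln(1+\delta^2\beta_i)\big)\le\frac{\delta^4}4(\mathrm{tr}\,B)^2\le\frac{\delta^4N^8}4 .$$
Summing over $2N$ blocks and $d$ coordinates gives $d\delta^4N^9/2=O(N^{-5})$. By Pinsker's inequality and the triangle inequality, step (ii) changes the experiment by $O(N^{-5/2})$ in statistical distance.

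All the steps together change the advantage by $O(n^{-3/2})$. In the final experiment, the sample depends on $b$ only through the at most $n$ shares indexed by $A$. It is therefore independent of $b$. ∎

This completes the proof of Theorem 13.

## 6 Conclusions

The polynomial cost of adaptivity remains when the analyst has no secrets, her program is available, and only one bit has to be right. In the problem of Theorem 5 the sample contains no information about that bit, so no notion of stability and no way of reusing data can recover it. For testers that read at most $2^{\sqrt k}$ entries, the cost is, up to logarithmic factors, the one paid by differential privacy.

Two quantitative questions remain. The first is whether the bound $\Omega(\sqrt k)$ can be obtained with short records under a standard cryptographic assumption. The second concerns unrestricted testers. Our recursion spends about $n^2$ queries to defeat each additional sample. Can this be reduced to about $n$, or can every conclusion of $k$ adaptive queries be determined from $\tilde O(k^{1/3})$ samples?

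## References

[BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[DFH+15a] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[DFH+15b] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015. arXiv:1506.02629.

[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[Eld16] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

[FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.

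[FN93] A. Fiat, M. Naor. Broadcast encryption. CRYPTO 1993.

[GLL+26] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[HU14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

[LT25] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. STOC 2025. arXiv:2412.14396.

[MA17] O. Marchal, J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. Electron. Commun. Probab. 22, 2017.

[NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

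[NST23] K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS 2023. arXiv:2305.15452.

[Sha79] A. Shamir. How to share a secret. Commun. ACM, 1979.

[SU15] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

[Tar03] G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.

## A Well-Conditioned Blocks

*Proof of Lemma 14.* Fix a set $R$ of size $r\le n$, a block of stage $r$, a type $z\notin R$, and a row $g$ of $G_{R\cup\{z\}}$. Condition on the other $r$ rows, and let $y$ be a unit vector orthogonal to them. Some coordinate satisfies $|y_j|\ge1/\sqrt{r+1}$.

Given the other coordinates of $g$, the event $|\langle g,y\rangle|<1/(2\sqrt{r+1})$ confines $g_j$ to an open interval of length at most $1$. It therefore has probability at most $1/(2N^2)$.

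There are at most $N^2$ choices of $z$ and $g$. So with probability at least $1/2$, every row of every $G_{R\cup\{z\}}$ is at distance at least $1/(2\sqrt{r+1})$ from the span of the other rows. These matrices are then invertible. The norms of the columns of an inverse are the reciprocals of these distances, so its Frobenius norm is at most $2(r+1)\le N$.

The $2N$ blocks of the stage are independent, so none of them suits $R$ with probability at most $4^{-N}$. A union bound over the at most $2^N$ sets $R$ finishes the proof. ∎
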